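\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\sS}{\sigma_{\mathrm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\title{The Bit Complexity of Weakly Convex\\ Functionally Constrained Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression, client sampling and local computation all aim to reduce communication in federated learning. We determine how much they can achieve when $n$ clients minimize a nonsmooth weakly convex objective under a convex functional constraint. For $n\ge4$ and polynomially large dimension $d$, finding an $\epsilon$-stationary point takes
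$\widetilde\Theta\bigl(d\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\}\bigr)$
uploaded bits. The bounds also match in the Lipschitz constant, the weak convexity modulus, the diameter and the Slater margin. The lower bound holds for every randomized protocol, with unlimited rounds, unlimited local computation and a free downlink. It assumes nothing about the form of the messages. The same construction gives $\Omega(d\sqrt n\,\epsilon^{-2})$ bits for mean-square smooth nonconvex problems with $n\le\epsilon^{-4}$, matching the number of coordinates that variance-reduced methods upload.
\end{abstract}

\section{Introduction}
In federated learning, $n$ clients train one model without pooling their data, and their uploads are often the bottleneck. A fairness or safety requirement leads to the problem
\begin{equation}\label{eq:problem}
\min_{w\in\X}\ F(w):=\frac1n\sum_{i=1}^nf_i(w)\qquad\text{s.t.}\qquad G(w):=\frac1n\sum_{i=1}^ng_i(w)\le0,
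\end{equation}
where client $i$ holds $f_i$ and $g_i$, and $\X\subset\R^d$ is public. Upadhyay, Moon, Luo and Hashemi~\cite{source} solve~\eqref{eq:problem} from noisy samples under partial participation. For weakly convex objectives they exchange uncompressed vectors for $\widetilde O(\epsilon^{-6})$ rounds, and their compression guarantees require convexity. We ask how many bits the problem itself requires.

\medskip\noindent\textbf{Why this question is challenging.}
Oracle lower bounds hide a chain of directions inside a function. A client knows its own function, so nothing is hidden from it. Lower bounds for federated methods therefore usually restrict the iterates to a span of gradients, or prescribe the compressor~\cite{as,hcyy,safeef,tyurin}. They leave open that better encoding or more local work could remove the product of $d$ and the iteration count. Arjevani and Shamir~\cite{as} asked for multi-round lower bounds without such assumptions, already for convex problems.

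\medskip\noindent\textbf{Tracking what a transcript knows.}
Our hard instance forces the clients to solve about $\epsilon^{-2}$ ill-conditioned linear systems, one after another. To price each system, we attach to an arbitrary protocol a \emph{shadow iteration} driven by the posterior means of the clients' matrices. The shadow obeys a conservation law, which turns its progress into a cost in bits.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=*,label=\textbf{Q\arabic*.},nosep]
\item \textbf{How many bits does stationarity cost?} Up to logarithms, $d\min\{\sqrt n\,\epsilon^{-3},\epsilon^{-4}\}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Rounded dense vectors attain this, so in the worst case no compression scheme saves more than logarithmic factors.
\item \textbf{What does the constraint cost?} A Slater margin $\sS$ has the same effect as multiplying the Lipschitz constant $L$ by $LD/\sS$, where $D$ is the diameter. This holds in both bounds.
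\item \textbf{Does the method reach smooth nonconvex learning?} Yes. Each of the $\sqrt n\,\epsilon^{-2}$ gradients used by variance reduction accounts for $\Omega(d)$ unavoidable bits (Theorem~\ref{thm:smooth}).
\end{enumerate}

\section{Problem Setup and Preliminaries}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Pi_S$ for the projection onto $S$, and $\mathcal N_\X$ for the normal cone. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\medskip\noindent\textbf{Communication protocol.}
Clients write bits on a public blackboard. The next speaker is determined by the transcript and shared randomness. Its bit is any measurable function of these and of its own pair $(f_i,g_i)$. The output is a function of the transcript and the randomness. The cost is the largest possible number of bits written. This model contains every server-based method and charges only its uplink. It also contains methods that access $f_i,g_i$ through samples.

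\begin{assumption}[Function properties]\label{as:f}
The set $\X$ is compact and convex, with diameter at most $D$. On a convex neighborhood of $\X$, all $f_i,g_i$ are $L$-Lipschitz, and all $f_i+\frac\rho2\|\cdot\|^2$ and $g_i$ are convex. We take $0<\rho D\le L$ and $|g_i|\le LD$ on $\X$.
\end{assumption}

\begin{assumption}[Slater condition]\label{as:s}
Some point in the relative interior of $\X$ has $G\le-\sS$, where $0<\sS\le LD$.
\end{assumption}
When $\sS=LD$, every point of $\X$ is feasible.

\medskip\noindent\textbf{Constrained proximal stationarity.}
As in~\cite{boob,hl,source}, let
\[
\widehat w(w):=\argmin\{F(y)+\rho\|y-w\|^2:\ y\in\X,\ G(y)\le0\},
\]
and call $w\in\X$ \emph{$\epsilon$-stationary} if $\|w-\widehat w(w)\|\le\epsilon$. By Lagrange duality (see the appendix of~\cite{source}), there is a multiplier $\lambda^\star\in[0,2LD/\sS]$ with
\begin{equation}\label{eq:kkt}
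2\rho(w-\widehat w)\in\partial F(\widehat w)+\lambda^\star\partial G(\widehat w)+\mathcal N_\X(\widehat w),\qquad \lambda^\star G(\widehat w)=0 .
\end{equation}

\section{Bit Complexity: Main Results}
\subsection{Weakly Convex Objectives}
Define
\[
\kappa:=\frac{L}{\rho\epsilon}\cdot\frac{LD}{\sS}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge4$, $\epsilon\le c\min\{D,\sS/(\rho D)\}$ and $d\ge\kappa^C$. There is a domain $\X\subset\R^d$ with the following property. Any protocol that returns an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions~\ref{as:f} and~\ref{as:s}, costs at least
\[
c\,d\,\frac{D^2}{\epsilon^2}\,\min\{\sqrt n\,\kappa,\ \kappa^2\}\quad\text{bits.}
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:s}, for all $n,d$ and $\epsilon\le D$, some protocol returns an $\epsilon$-stationary point with probability at least $2/3$ using
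\[
\widetilde O\Bigl(\frac{D^2}{\epsilon^2}\bigl(d\min\{\sqrt n\,\kappa,\kappa^2\}+n\bigr)\Bigr)\quad\text{bits,}
\]
where $\widetilde O$ hides powers of $\log(2nd\kappa)$.
\end{theorem}

The bounds match when $d\ge\max\{n,\kappa^C\}$. Theorem~\ref{thm:lower} limits the product of the number of rounds, the number of clients per round and the message length. With $n\ge\kappa^2$ clients and no functional constraint, it shows that the $\epsilon^{-4}$ vectors of the stochastic subgradient method~\cite{dd} cannot be improved by local work or coding. With few clients, local work lowers the exponent to $3$ and no further. Theorem~\ref{thm:upper} lets clients compute exactly with their own functions, so it is not a sample-complexity statement.

\subsection{Smooth Nonconvex Objectives}
\begin{theorem}\label{thm:smooth}
Consider unconstrained instances on $\R^d$ with $F(0)-\inf F\le\Delta$ and
\[
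\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le\bar L^2\|w-w'\|^2\qquad\text{for all }w,w'.
\]
Let $\bar\kappa:=\bar L\Delta/\epsilon^2\ge C$, $n\ge4$ and $d\ge\bar\kappa^C$. Any protocol that finds $w$ with $\|\nabla F(w)\|\le\epsilon$, with probability at least $2/3$ on every such instance, costs at least $c\,d\min\{\sqrt n\,\bar\kappa,\bar\kappa^2\}$ bits.
\end{theorem}
SPIDER and PAGE~\cite{spider,page} use $O(n+\sqrt n\,\bar\kappa)$ client gradients. For $n\le\bar\kappa^2$, Theorem~\ref{thm:smooth} matches the number of coordinates in these gradients.

\medskip\noindent\textbf{Plan of the lower bounds.}
The clients form $q+2$ groups. Two groups, Carol and Dave, hold large trees that share one path of length $T$. Every approximately stationary point lies at the end of this path. At each node, the solution of a linear system points to the next node. The other $q$ groups hold the matrix of this system, and a parameter $k$ controls its conditioning. All $T$ systems use the same $m\asymp d$ coordinates. We show that each costs $\Omega(qkm)$ bits (Appendix~\ref{sec:sessions}), that none can be skipped (Appendix~\ref{sec:path}), and that the objective has no other stationary points (Appendix~\ref{sec:geometry}).

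\section{Conclusion}
We have determined the bit complexity of weakly convex functionally constrained federated optimization up to logarithms. The lower bounds need $n\ge4$ and a dimension that is a fixed, unoptimized power of $\kappa$ or $\bar\kappa$. They do not cover lower dimensions or two or three clients. Theorem~\ref{thm:smooth} concerns mean-square smoothness, and we do not prove it for individually $\bar L$-smooth clients.

\subsection*{AI use statement}
An AI system wrote this paper, including its proofs. They have not been independently refereed.

\appendix
\section{Proofs}
\subsection{Proof Preliminaries}
Fix integers $q\ge2$, $T\ge1$ and $k\ge k_0$, and a multiple $m$ of $q$ with $m\ge(qkT)^{C_0}$. Here $k_0$ and $C_0$ are large absolute constants, and $C_0$ is chosen last. Put $Q:=qkT\log m$ and $\delta:=1/200$.

A quantity is \emph{polynomial} if it is at most $Q^C$, and \emph{negligible} if it is at most $Q^Cm^{-c}$. We write $A\approx A'$ if $\|A-A'\|$ is negligible outside an event of negligible probability. The notation $A\lessapprox A'$ is the one-sided version. These relations survive polynomial sums and union bounds. We nest such operations only a bounded number of times, so all exponents are absolute.

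Let $P=(P_1,\dots,P_q)$ be independent, uniformly random orthogonal projections of rank $m/q$ in $\R^m$. \emph{Player} $i$ holds $P_i$. \emph{Gaussian} vectors and matrices have independent $N(0,1/m)$ entries. We use four standard facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item A uniform projection $P'$ of fixed rank in dimension at least $m/2$ satisfies $\E e^{\ip M{P'-\E P'}}\le e^{C\|M\|_F^2/m}$ for all $M$. This is concentration on the special orthogonal group~\cite[Ch.~5]{meckes}.
\item Suppose an algorithm adaptively queries products $P_iv$. Let $W_i$ be the span of the queries to player $i$ and their answers. Then $W_i$ is invariant under $P_i$, and $P_i$ is known on it. By rotation invariance, the restrictions of the $P_i$ to $W_i^\perp$ are conditionally independent uniform projections.
\item Let $Z_1,\dots,Z_N$ be independent, with $I(Z_1,\dots,Z_N;Y)\le B$. Then the $L^1$ distance between the law of $(Z_a,Y)$ and the product of its marginals is at most $\sqrt{2B/N}$ on average over $a$. This follows from the chain rule and Pinsker's inequality, and also holds conditionally.
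\item The singular values of an $m'\times m$ Gaussian matrix, $m'\le m$, lie within $\sqrt{m'/m}+t$ of $1$ with probability at least $1-2e^{-mt^2/2}$~\cite{ds}.
\end{enumerate}

\paragraph{The linear system.}
Set $\theta:=1-1/k$, $\alpha:=\theta/q\in[\frac1{2q},\frac12]$ and $\mu:=\frac1{k(1-\alpha)}\in[\frac1k,\frac2k]$. For a unit vector $e$, called the \emph{seed}, let $x^\star$ solve
\[
\Bigl(\mu I+(k-1)\sum_iP_i\Bigr)x^\star=e .
\]
A fixed polynomial number of gradient steps from $0$ gives $\tilde x=\tilde x(P,e)$ with residual at most $1/m$. Put $\zeta(P,e):=\tilde x/\|\tilde x\|$. \emph{Solving for $e$} means querying the products used in these steps, and then every $P_i\tilde x$.

\subsection{Filtration and common estimates}\label{sec:sessions}
A \emph{session} is a public process with a bounded number of steps and history $(\F_s)$. The history determines the type of the next step and its speaker. There are three types:
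\begin{itemize}[nosep]
\item a \emph{coin}, which is any random variable independent of $P$ given the history;
\item a \emph{bit}, which player $j$ computes from $P_j$ and the history;
\item a \emph{query}, in which player $j$ announces $P_jv$ exactly, for a $v$ determined by the history.
\end{itemize}
We allow at most $B\le qkTm$ bits and polynomially many queries. Each message depends on only one player's matrix. By induction, the $P_i$ are independent given $\F_s$, and the posterior of $P_j$ changes only when $j$ speaks. Write $\bar P_i(s):=\E[P_i\mid\F_s]$ and $Y_i:=\bar P_i-I/q$.

Following~\cite{gstw}, we add \emph{corrections} that keep posterior variances small. Let $\sigma:=m^{-1/4}$. Call the posterior of $P_j$ \emph{clean} if
\[
\operatorname{Var}(\ip M{P_j}\mid\F_s)\le\sigma^2\|M\|_F^2\qquad\text{for all }M.
\]
The prior is clean by (F1). After speaking, and until its posterior is clean, player $j$ repeats the following. It takes a violating $M$ with $\|M\|_F=1$, selected by a public rule, and announces $\ip M{P_j}$ rounded to a multiple of $\sigma$. These corrections belong to the same step. Each has $O(\log m)$ bits. The session \emph{aborts} after $\lfloor m^{3/4}\rfloor$ corrections, so they use at most $m$ bits in total.

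A \emph{guess} for player $i$ is a subspace $S\subseteq W_i^\perp$ determined by the history, followed at once by queries of a basis of $S$. Its \emph{score} is $\tr(P_i\Pi_S)-0.7\dim S$.

\begin{lemma}[Information budget]\label{lem:budget}
In any session, $\E\|Y_i\|_F^2$ is polynomial at every stopping time, and the abort probability is negligible. With probability at least $0.99$, the total score of all guesses is at most $C(B/m+1)$.
\end{lemma}
\begin{proof}
Generate the coins from the history and independent uniform variables, and fix these variables. For $\omega\in\{0,1\}^{B+m}$, run the session with true query answers but read all bits and corrections from $\omega$. Halt if a rule is undefined. Each such run is a query algorithm to which (F2) applies, and the true run is one of them.

Let $M_\omega$ be the final value of $Y_i/\|Y_i\|_F$ computed from the history of run $\omega$, or $0$ if this is undefined. Given the answers in that run, the mean of $P_i-I/q$ has squared Frobenius norm at most $2\dim W_i$. By (F1) and a union bound over $\omega$, the quantity $\E\max_\omega\ip{M_\omega}{P_i-I/q}^2$ is polynomial. It bounds $\E\|Y_i\|_F^2$, by Cauchy--Schwarz in $\E\|Y_i\|_F^2=\E\ip{Y_i}{P_i-I/q}$. The bound at stopping times follows because $Y_i$ is a martingale.

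A correction lowers the variance of $\ip M{P_j}$ from more than $\sigma^2$ to at most $\sigma^2/4$. It therefore raises $\|Y_j\|_F^2$ by at least $3\sigma^2/4$ in expectation. So the expected number of corrections is at most $Q^Cm^{1/2}$, and Markov's inequality bounds the abort probability.

In run $\omega$, the conditional mean of $\tr(P_i\Pi_S)$ is at most $0.6\dim S$. By (F1), $\exp(cm\cdot\text{score})$ has conditional mean at most $1$ for a small $c$. Each score is known before the next guess, so $\exp(cm\cdot\text{total score})$ has mean at most $1$. Markov's inequality and a union bound over $\omega$ finish the proof.
\end{proof}

The bound on the score does not count queries. This will let us finish each linear system at no charge.

Let $j_s$ be the speaker at step $s$, and let $\Delta_s:=\bar P_{j_s}(s)-\bar P_{j_s}(s-1)$. Coin steps have no speaker.

\begin{lemma}[No feedback]\label{lem:feedback}
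Let $s_0\le\tau$ be stopping times, with no abort before $\tau$. Let a matrix $U_s$ and a vector $v_s$ be martingales on $[s_0,\tau]$ that do not move when player $j$ speaks. Suppose $\|U_s\|_F\le R$ for $s<\tau$, $\E\|U_\tau\|_F^2\le R^2$, and $\|v_s\|\le R$ for $s\le\tau$. Then
\[
\E\sum_{s_0<s\le\tau,\ j_s=j}\|U_{s-1}\Delta_sv_{s-1}\|^2\le7\sigma^2R^4 .
\]
\end{lemma}
\begin{proof}
Let $\Xi_s:=\E[\|U_s(P_j-\bar P_j(s))v_s\|^2\mid\F_s]$. This is a positive semidefinite quadratic form in $U_s\otimes v_s$. The form depends only on the posterior of $P_j$, and has norm at most $\sigma^2$ before $\tau$.

When $j$ speaks, the law of total variance shows that $\Xi$ drops in conditional mean by that of $\|U_{s-1}\Delta_sv_{s-1}\|^2$. At any other step the form is unchanged. If $U',v'$ are the increments of $U,v$, the tensor has increment $U'\otimes v_s+U_{s-1}\otimes v'$, whose conditional mean equals that of $U'\otimes v'$. So the expected increase of $\Xi$ is at most the expectation of
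\[
\sigma^2R^2\bigl(2\|U'\|_F\|v'\|+2\|U'\|_F^2+2\|v'\|^2\bigr)\le3\sigma^2R^2\bigl(\|U'\|_F^2+\|v'\|^2\bigr).
\]
By orthogonality of martingale increments, these terms sum to at most $6\sigma^2R^4$. Finally, $\Xi_{s_0}\le\sigma^2R^4$ on $\{\tau>s_0\}$, and $\Xi_\tau\ge0$.
\end{proof}

\paragraph{The shadow iteration.}
Suppose a fresh uniformly random seed $e$ is published at a stopping time $s_0$. Set $y_1=\dots=y_q=0$ at that time, and define at all later times
\[
r_i:=e-\frac1{1-\alpha}\sum_{j\ne i}y_j,\qquad h_i:=\alpha r_i+y_i,\qquad x:=(1-\alpha)e-\sum_jy_j .
\]
When player $j$ speaks at step $s$, add $\theta\Delta_sr_j$ to $y_j$. All these vectors are martingales, and $r_j$ does not move when $j$ speaks. Substitution gives the exact identities
\begin{equation}\label{eq:exact}
r_i=x+h_i,\qquad \mu x+\sum_ih_i=e .
\end{equation}
Thus $x$ acts as a primal iterate and $h_i$ as a local gradient. Put $V_i:=\ip x{h_i}$.

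\begin{lemma}[Shadow identities]\label{lem:shadow}
The following hold outside an event of negligible probability.
\begin{enumerate}[label=(\roman*),nosep]
\item Fix a stopping time $s'\ge s_0$ and an $\F_{s'}$-measurable unit vector $v$. Then $\ip v{y_i(s)-y_i(s')}\approx0$, uniformly in $i$ and $s\ge s'$.
\item At all times the shadow vectors have polynomial norm, and for every $i$,
\begin{gather}
\ip{h_i}{(I-\bar P_i)h_i}\lessapprox V_i,\qquad \mu\|x\|^2+\sum_jV_j=\ip ex\approx1-\alpha,\label{eq:flux}\\
(1-\alpha)\|h_i\|^2+(1-2\alpha)V_i\approx\alpha\|x\|^2.\label{eq:balance}
\end{gather}
Moreover, $\|x\|^2$ changes by at most $2$ per step.
\item If the session solves for $e$, then $x\approx\tilde x\approx x^\star$ afterwards.
\item For some $\ell\in[\frac12,1]$ depending only on $q,k$, we have $\sqrt\mu\|x^\star\|\approx\ell$. Also $\ip e{x^\star}\le1$ and $\|(k-1)P_ix^\star\|^2\le2k/q$ for all $i$.
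\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_i:=\theta\bar P_i$ and $\varepsilon_i:=A_ir_i-h_i=\theta Y_ir_i-y_i$. Let $\Gamma_i:=(I-A_i)^{-1}A_i\succeq0$, and note that $\|(I-A_i)^{-1}\|\le k$. By~\eqref{eq:exact},
\begin{equation}\label{eq:stable}
h_i=\Gamma_ix-(I-A_i)^{-1}\varepsilon_i,\qquad\Bigl(\mu I+\sum_i\Gamma_i\Bigr)x=e+\sum_i(I-A_i)^{-1}\varepsilon_i .
\end{equation}
Set $R:=m^{1/16}$. Let $\tau$ be the first time from $s_0$ on at which the session ends or aborts, some $\|\varepsilon_i\|>1$, or some $\|Y_i\|_F>R$. By~\eqref{eq:stable} the shadow vectors are polynomial before $\tau$. Since $\|\Delta_s\|\le1$, they are also polynomial at $\tau$, and hence at most $R$.

When $j$ speaks, the relevant increments are, up to bounded scalar factors,
\[
\begin{array}{c|ccc}
&\varepsilon_i&\ip{r_i}{y_i}&\ip v{y_i}\\\hline
j=i&0&r_j^\top\Delta_sr_j&v^\top\Delta_sr_j\\
j\ne i&Y_i\Delta_sr_j&y_i^\top\Delta_sr_j&0
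\end{array}
\]
Each entry is a martingale increment whose outer factors do not move when $j$ speaks. Lemma~\ref{lem:feedback} bounds each expected quadratic variation up to $\tau$ by $Cqm^{-1/4}$. Since $e$ is fresh, $\E\|\varepsilon_i(s_0)\|^2\le\E\|Y_i(s_0)\|_F^2/m$. Doob's inequality and Lemma~\ref{lem:budget} now show that $\tau$ is the normal end of the session, except with negligible probability. They also give (i), and $\varepsilon_i\approx0$ and $\ip{r_i}{y_i}\approx0$ at all times.

From $\varepsilon_i\approx0$ we get $A_ix\approx(I-A_i)h_i$. Therefore
\[
V_i=\ip x{(I-A_i)h_i}+\ip{A_ix}{h_i}\approx\ip x{A_ix}+\ip{h_i}{(I-A_i)h_i}\ge\ip{h_i}{(I-\bar P_i)h_i}.
\]
The rest of~\eqref{eq:flux} follows from~\eqref{eq:exact} and (i) with $v=e$. In particular $0\lessapprox V_i\le1$. Substituting $y_i=(1-\alpha)h_i-\alpha x$ in $\ip{r_i}{y_i}\approx0$ gives~\eqref{eq:balance}. Since $(1-\alpha)r_j=x+y_j$, we also have $(1-\alpha)\|r_j\|^2\approx\|x\|^2+V_j$. The left side is unchanged when $j$ speaks, which bounds the change in $\|x\|^2$.

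After solving for $e$, the matrices $\bar P_i$ and $P_i$ agree on the span of $\tilde x$ and $P_i\tilde x$. Hence $\Gamma_i\tilde x=(k-1)P_i\tilde x$. Now~\eqref{eq:stable} gives (iii) and $h_i\approx(k-1)P_ix^\star$.

Claim (iv) concerns only $(P,e)$, so we may use a session that solves for $e$. At its end $\|h_i\|^2\approx(k-1)V_i$, and~\eqref{eq:balance} gives
\[
\sum_iV_i\approx\vartheta\mu\|x\|^2,\qquad\vartheta:=\frac{(1-\alpha)(k-1)}{(1-\alpha)(k-1)+1-2\alpha}\in[0,1].
\]
By~\eqref{eq:flux} the first two assertions hold, with $\ell^2=(1-\alpha)/(1+\vartheta)$. By~\eqref{eq:balance}, $\|h_i\|^2\lessapprox\alpha/((1-\alpha)\mu)\le k/q$.
\end{proof}

\begin{lemma}[Progress yields good guesses]\label{lem:progress}
Let $s_1\ge s_0$ be a stopping time, with no queries between $s_0$ and $s_1$. On the event $\|x(s_1)\|^2\ge\delta^2k$, there are guesses at time $s_1$ whose total score is at least $cqk$, except with negligible probability.
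\end{lemma}
\begin{proof}
For $1\le a\le A:=\lfloor\delta^2k/400\rfloor$, let $\tau_a$ be the first time that $\|x\|^2\ge400a$. Then $\|x\|^2$ grows by at least $398$ from $\tau_{a-1}$ to $\tau_a$. By~\eqref{eq:flux}, at any time at most $q/4$ players have $V_i>4/q$. For $a\ge2$, call $(i,a)$ \emph{good} if $V_i\le4/q$ at both $\tau_{a-1}$ and $\tau_a$. There are at least $(A-1)q/2$ good pairs.

Let $\xi_{i,a}:=h_i(\tau_a)-h_i(\tau_{a-1})$. By Lemma~\ref{lem:shadow}(i), it has negligible projection on the span of $W_i$, $h_i(\tau_{a-1})$ and the earlier $\xi_{i,a'}$. For a good pair, \eqref{eq:balance} gives
\[
\|\xi_{i,a}\|^2\approx\|h_i(\tau_a)\|^2-\|h_i(\tau_{a-1})\|^2\gtrapprox398\alpha-4/q\ge195/q .
\]
At both times, cleanliness, Chebyshev's inequality and~\eqref{eq:flux} give
\[
\|(I-P_i)h_i\|^2\approx\ip{h_i}{(I-\bar P_i)h_i}\lessapprox4/q .
\]
So $\|(I-P_i)\xi_{i,a}\|^2\lessapprox16/q$, and $\|P_i\xi_{i,a}\|^2\ge0.9\|\xi_{i,a}\|^2$.

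Let $S_i$ be spanned by the projections onto $W_i^\perp$ of the good $\xi_{i,a}$. After normalization these vectors are orthonormal up to negligible error. Hence $\tr(P_i\Pi_{S_i})\ge0.8\dim S_i$, and the total score is at least $(A-1)q/20$.
\end{proof}

A short shadow means that the solution cannot be predicted on average. The transcript might still contain a hash of the solution. Multiplying by an independent Gaussian matrix removes this difficulty.

\begin{lemma}[No localization before progress]\label{lem:relay}
Let $s\ge s_0$ be a stopping time. Let $Z$ be an $m\times m$ Gaussian matrix that is independent of $P$ given $\F_s$. Suppose its posterior density relative to the Gaussian law is at most $m2^B$, except with negligible probability. Let $\mathcal B\subset\R^m$ be determined by $\F_s$ and have Gaussian measure at most $e^{-m/110}$. If $1/\eta$ is polynomial, then
\[
\mathbb P\bigl(\|x(s)\|^2<\delta^2k\ \text{ and }\ Z\zeta(P,e)\in\mathcal B\bigr)\le2\eta .
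\]
\end{lemma}
\begin{proof}
Work on the event $\|x(s)\|^2<\delta^2k$. Let $\zeta_1,\dots,\zeta_M$ be independent draws from the posterior of $\zeta$, where $M:=\lceil C(B/m+1)/\eta\rceil$.

Consider the session that, after time $s$, publishes $\zeta_1,\dots,\zeta_{l-1}$ as coins and then solves for $e$. By Lemma~\ref{lem:shadow}(i) and (iii), $\tilde x-x(s)$ has negligible projection on their span. By (iv), $\|\tilde x\|^2\ge k/9$. So $\zeta$ has projection at most $4\delta$ on this span. The vector $\zeta_l$ has the same conditional law as $\zeta$. Thus, except with negligible probability, every $\zeta_l$ has projection $p_l\le4\delta$ on the span of its predecessors.

Fix such vectors, and let $Z$ follow its prior. Condition on its restriction to the span of $\zeta_1,\dots,\zeta_{l-1}$, and suppose this restriction has norm at most $3$. Then $Z\zeta_l$ is normal, with mean of norm at most $3p_l$ and covariance $(1-p_l^2)I/m$. Its density relative to the Gaussian law has second moment at most
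\[
(1-p_l^4)^{-m/2}e^{9p_l^2m}\le e^{160\delta^2m}.
\]
By Cauchy--Schwarz, it lies in $\mathcal B$ with probability at most $e^{80\delta^2m-m/220}\le e^{-m/440}$.

So the prior probability that $\|Z\|\le3$ and at least $\eta M/2$ of the $Z\zeta_l$ lie in $\mathcal B$ is at most $2^Me^{-\eta Mm/880}$. This remains negligible after multiplication by $m2^B$. With (F4), the true probability of $\eta M/2$ hits is negligible.

Let $\psi:=\mathbb P(Z\zeta\in\mathcal B\mid\F_s,Z)$. When $\psi\ge\eta$, Chebyshev's inequality gives at least $\eta M/2$ hits with conditional probability at least $1/2$. Hence $\psi\ge\eta$ has negligible probability, and the claim follows.
\end{proof}

\subsection{The hidden-path problem}\label{sec:path}
Set $J:=qkT$, $\eta:=1/(100TJ)$, $N:=\lceil2Jm/\eta^4\rceil$ and $N':=\lceil e^{m/25}\rceil$. A \emph{label} is a uniform element of $[N^3]$. We define \emph{null inputs} for two more parties by recursion on the height. Inputs of height $0$ are empty. At height $t\ge1$, all of the following are independent.
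\begin{itemize}[nosep]
\item Carol has $N$ \emph{entries} $X_a$, each a label and a Carol input of height $t-1$. She also has Gaussian vectors $z_{a,b}$ for $a\in[N]$, $b\in[N']$, called \emph{detectors}.
\item Dave has $N$ entries $X'_a$, each a label and a Dave input of height $t-1$. He also has a uniform seed $e$ and an $m\times m$ Gaussian matrix $Z$.
\end{itemize}
Given $P$, a \emph{planted pair} of height $t$ is drawn as follows. Start from null inputs and choose $(a^\star,b^\star)$ uniformly. Give $X_{a^\star}$ and $X'_{a^\star}$ a common label, and replace their sub-inputs by a planted pair of height $t-1$. Finally set
\[
z_{a^\star,b^\star}:=Z\zeta(P,e).
\]
The \emph{hidden path} is the sequence of indices $a^\star$ at all levels. Since $\zeta$ is a unit vector, $Z\zeta$ is Gaussian. By induction, each party's input taken alone has its null law and is independent of $P$.

\begin{lemma}[Cost of the hidden path]\label{lem:path}
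Any protocol among Carol, Dave and the $q$ players that finds the hidden path of a planted pair of height $T$, with probability at least $0.65$, uses more than $c_0qkTm$ bits. Here $c_0>0$ is absolute.
\end{lemma}
\begin{proof}
Suppose a protocol uses at most $B:=\lfloor c_0Jm\rfloor$ bits, with $c_0\le1/400$. Fix its randomness. We build one session in $T$ stages.

After stage $t$ we have a \emph{residual protocol}, determined by the history, in which only Carol and Dave use private randomness. It is run on $P$ and a new planted pair of height $T-t$, drawn given $P$ independently of the history. Let $p_t$ be the probability that the first $t$ stages are complete, as defined below, and that this run finds its hidden path. We start with the given protocol, so $p_0\ge0.65$.

\medskip\noindent\textbf{Stage $t+1$.}
Give Carol and Dave fresh \emph{null} inputs of height $T-t$. Publish Dave's root seed $e$, start its shadow, and run the residual protocol. Their inputs and the $P_i$ remain independent given the history. So their bits are coins of the session.

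Place a \emph{checkpoint} after every $\lfloor m/100\rfloor$ protocol bits and at the end of the protocol. There are at most $J$ checkpoints. Stop at the first one with $\|x\|^2\ge\delta^2k$, and call the stage \emph{complete}. If there is none, end the session.

After a complete stage, make the guesses of Lemma~\ref{lem:progress} and solve for $e$. Then publish Dave's root matrix $Z$, a fresh uniform pair $(a^\star,b^\star)$, and a fresh label. The vector $z:=Z\zeta(P,e)$ is now public.

The next residual protocol is as follows. Carol and Dave attach the public label to their new inputs, forming entries $X,X'$. Carol privately resamples her height $T-t$ input and her randomness from the null law. She conditions on $X_{a^\star}=X$, on $z_{a^\star,b^\star}=z$, and on consistency with her messages in this stage. Dave does the same, conditioning on $e,Z$, on $X'_{a^\star}=X'$, and on his messages. They act arbitrarily if the conditioning is impossible. Then everyone resumes the interrupted protocol. All stages follow a single branch of the original protocol tree, so the session has at most $B$ bits.

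\medskip\noindent\textbf{Comparison with the planted run.}
Run the same stage on a planted pair, applying the same rules for corrections and stopping. In both experiments, the variables
\[
\Omega:=(\text{earlier history},\,P,\,e,\,Z,\,a^\star,\,b^\star,\,X,\,X')
\]
have the same law. Given $\Omega$ and the stopped history, the continuations also have the same law, by the definition of the resampling. It remains to compare the laws of $\Omega$ together with the stopped history.

The players' messages are the same functions in both experiments. So the likelihood ratio of the planted run to the simulated run is
\begin{equation}\label{eq:ratio}
\varrho_{a^\star,b^\star}(X,z)\cdot\varrho'_{a^\star}(X').
\end{equation}
Here $\varrho_{a,b}$ is the null posterior density of $(X_a,z_{a,b})$ relative to its prior, and $\varrho'_a$ is that of $X'_a$ given $e,Z$. Let $\varrho_a$ be that of $X_a$. Given the earlier history, Carol's densities depend only on the protocol bits.

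Fix a checkpoint. All probabilities below refer to the simulated run, on the event that this checkpoint is reached. The history contains at most $B$ bits of information about Carol's input, and likewise about Dave's given $e,Z$. Each of $X,X'$, taken alone, has its null law and is independent of the history and of $P,Z,a^\star,b^\star$. By (F3) and Markov's inequality, each of the events
\[
\varrho_{a^\star}(X)<1-\eta,\qquad\varrho'_{a^\star}(X')<1-\eta
\]
has probability at most $\sqrt{2B/N}/\eta\le\eta$.

Next define
\[
\mathcal B_0:=\bigl\{y:\ \E_{a,b,X}\,|\varrho_{a,b}(X,y)-\varrho_a(X)|>\eta^2\bigr\},
\]
with $a,b$ uniform and $X$ null. Apply (F3) to the detectors, conditionally on $X_a$. The expected Gaussian measure of $\mathcal B_0$ is at most $\eta^{-2}\sqrt{2B/N'}$. So its measure is at most $e^{-m/60}$, except with negligible probability.

Go back to the previous checkpoint, or to the start of the stage. At that time $\|x\|^2<\delta^2k$. Let $\mathcal B$ be the union of the sets $\mathcal B_0$ of measure at most $e^{-m/60}$, over the at most $2^{m/100}$ possible next blocks of protocol bits. This set is determined at that time and has measure at most $e^{-m/110}$.

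The posterior density of $Z$ is at most the reciprocal of the product of the conditional probabilities of Dave's bits. This reciprocal has mean at most $2^B$, so it exceeds $m2^B$ with probability at most $1/m$. Lemma~\ref{lem:relay} gives $\mathbb P(z\in\mathcal B)\le2\eta$. When $z\notin\mathcal B_0$, Markov's inequality gives $|\varrho_{a^\star,b^\star}(X,z)-\varrho_{a^\star}(X)|\le\eta$ with probability at least $1-\eta$.

Sum over the checkpoints and include the negligible events. The ratio~\eqref{eq:ratio} is at least $1-3\eta$ with probability at least $1-6J\eta$. Hence the two experiments are within total variation distance $9J\eta$.

\medskip\noindent\textbf{Counting.}
If the simulated protocol ends in an incomplete stage, its output is independent of $a^\star$. It is then correct with probability at most $1/N\le\eta$. Thus $p_{t+1}\ge p_t-10J\eta$, and $p_T\ge0.55$.

So all stages are complete with probability at least $0.55$. By Lemma~\ref{lem:progress}, the total score is at least $cJ$ with probability more than $1/2$. Lemma~\ref{lem:budget} then gives $cJ\le C(c_0J+1)$. This is false for small $c_0$ and large $k_0$.
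\end{proof}

\subsection{Geometry of the hard instance}\label{sec:geometry}
Consider the tree of words of length at most $T$ over $[N]\times[N^3]$. Assign public unit vectors $c_\nu\in\R^m$ to its nodes, with pairwise inner products at most $m^{-1/4}$ in absolute value. Random vectors work because $T\log N$ is polynomial. Let $U_\nu$ be the sum of $c_{\nu'}$ over the nonempty prefixes $\nu'$ of $\nu$. Then $\|U_\nu\|\le\sqrt{2T}$, and the points $\frac32U_\nu$ are more than $1$ apart.

Carol's input describes a subtree, in which the $a$th child $\nu a$ of $\nu$ appends the letter $(a,\text{label of }X_a)$. Dave's input does the same. Subscripts $\nu$ indicate the data at a node. Let $\nu_0,\dots,\nu_T$ be the nodes of the hidden path, and write $c_t:=c_{\nu_t}$ and $U_t:=U_{\nu_t}$. Except with negligible probability, the following hold.
\begin{enumerate}[label=(E\arabic*),nosep]
\item The two subtrees share only the hidden path. The failure probability is at most $T/N^2$.
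\item All $\|Z_\nu\|\le3$, by (F4). The detectors at each node are more than $1$ apart, since a pair fails with probability at most $e^{-0.09m}$ by the $\chi^2$ tail bound.
\item Lemma~\ref{lem:shadow}(iv) holds for each $x^\star_t:=x^\star(P,e_{\nu_t})$, $t<T$. Also $|\ip{e_\nu}{x_t^\star}|\le1$ for $\nu\ne\nu_t$, since each such inequality fails with probability at most $2e^{-m/(2k^2)}$.
\item $\|\sum_iP_i\|\le144$. To see this, realize the $P_i$ as the row-space projections of $q$ blocks of a square Gaussian matrix. By (F4), the matrix has norm at most $3$ and each block has singular values at least $1/4$.
\end{enumerate}
We work on this event. Let $\mathcal C$ and $\mathcal D$ be the convex hulls of the $U_\nu$ in Carol's and Dave's subtrees. Define
\[
\Phi_0(u):=\tfrac38\dist^2(u,\mathcal C)+\tfrac38\dist^2(u,\mathcal D)-\tfrac14\|u\|^2,\qquad\nabla\Phi_0(u)=u-\tfrac34(\Pi_{\mathcal C}u+\Pi_{\mathcal D}u).
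\]

\begin{lemma}[Stationary points of $\Phi_0$]\label{lem:base}
Let $g:=\nabla\Phi_0(u)$ satisfy $\|g\|\le1$, and let $g_\perp$ be its component orthogonal to $c_1,\dots,c_T$. There is $t\in\{0,\dots,T\}$ with $\|u-\frac32U_t\|\lessapprox34\|g\|$. If $t<T$, then also $\ip g{c_{t+1}}\lessapprox8\|g_\perp\|$.
\end{lemma}
\begin{proof}
Let $\mathcal S:=\operatorname{conv}\{U_0,\dots,U_T\}$, $\bar y:=\Pi_{\mathcal S}u$ and $y:=\Pi_{\mathcal C}u$. Split each $U_\nu$ where $\nu$ leaves the hidden path. This gives $y=y_*+\tilde y$, with $y_*\in\mathcal S$ and $\tilde y$ a combination, of total weight at most $T$, of Carol's off-path vectors $c_\nu$. By (E1), $\tilde y$ has negligible inner product with every $c_t$ and with $\Pi_{\mathcal D}u$. The projection inequality for $y$, tested at $y_*$, gives
\[
0\le\ip{u-y}{\tilde y}\approx\ip{g_\perp}{\tilde y}-\tfrac14\|\tilde y\|^2\le\|g_\perp\|^2 .
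\]
In particular $\|\tilde y\|\lessapprox4\|g_\perp\|$. The projection inequalities for $\bar y$ and for $y$ give
\[
\|\bar y-y_*\|^2\le\ip{u-y_*}{\bar y-y_*}\approx\ip{u-y}{\bar y-y_*}\le\ip{u-y}{\tilde y}\lessapprox\|g_\perp\|^2 .
\]
So $\|y-\bar y\|\lessapprox5\|g_\perp\|$, and the same holds for $\Pi_{\mathcal D}u$. Hence $\bar g:=u-\frac32\bar y$ satisfies $\|\bar g-g\|\lessapprox7.5\|g_\perp\|$. Also
\begin{equation}\label{eq:vi}
\ip{\bar g+\tfrac12\bar y}{y'-\bar y}\le0\qquad\text{for all }y'\in\mathcal S .
\end{equation}
The points of $\mathcal S$ are the sums $\sum_ja_jc_j$ with $1=:a_0\ge a_1\ge\dots\ge a_T\ge0$. Let $(a_j)$ represent $\bar y$, and put $b_j:=\min\{a_j,1-a_j\}$. Testing~\eqref{eq:vi} at the coefficients $a_j+b_j=\min\{2a_j,1\}$ gives $\frac12\|b\|^2\lessapprox\|\bar g\|\|b\|$.

Let $t$ be the last index with $a_t>1/2$. Then $\|\bar y-U_t\|\approx\|b\|\lessapprox2\|\bar g\|$, so $\|u-\frac32U_t\|\lessapprox4\|\bar g\|\lessapprox34\|g\|$. If $t<T$, we can increase $a_{t+1}$ slightly and stay in $\mathcal S$. Then~\eqref{eq:vi} gives $\ip{\bar g}{c_{t+1}}\lessapprox0$.
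\end{proof}

A small push along $c_{t+1}$ therefore removes the stationary point at $\frac32U_t$. We supply this push through the linear system. Fix a smooth radial bump $\varphi:\R^m\to[0,1]$, equal to $1$ within radius $1/4$ and to $0$ outside radius $1/2$. Its first two derivatives are bounded by absolute constants. Put $\varphi_\nu(u):=\varphi(u-\frac32U_\nu)$. For $u,v,v'\in\R^m$ define
\begin{align*}
\Lambda(v)&:=\sum_{i=1}^q\Lambda_i(v),\qquad\Lambda_i(v):=\max_{\|h\|^2\le2k/q}\Bigl\{\frac{\ip h{P_iv}}{\sqrt\mu}-\frac{\|h\|^2}{2(k-1)}\Bigr\},\\
\Phi_1(u,v)&:=\tfrac12\|v\|^2+\max\Bigl\{0,\ \max_\nu\Bigl[3\varphi_\nu(u)-1-\frac{\ip{e_\nu}v}{\sqrt\mu}\Bigr]\Bigr\},\\
\Phi_2(u,v,v')&:=\Bigl(1+\Bigl\|v'-\ell^{-1}\varphi(v/8)\sum_\nu\varphi_\nu(u)Z_\nu v\Bigr\|^2\Bigr)^{1/2},\\
\Phi_3(u,v')&:=-\sum_\nu\sum_{a,b}\varphi_\nu(u)\,\varphi(v'-z_{\nu,a,b})\,\ip{c_{\nu a}}{u-\tfrac32U_\nu}.
\end{align*}
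The index $\nu$ ranges over Dave's internal nodes in $\Phi_1,\Phi_2$, and over Carol's in $\Phi_3$. The summands of each sum over nodes have disjoint supports. So $\Phi_2$ and $\Phi_3$ are $C$-Lipschitz with $C$-Lipschitz gradients. The function $\Phi_1$ is $C$-weakly convex, as a maximum of such functions, and is $C$-Lipschitz in $u$. Each $\Lambda_i$ is convex, nonnegative, zero at $0$, and $2k/\sqrt q$-Lipschitz.

For a small absolute constant $\gamma$, let
\[
\Phi^\lambda:=\Phi_0+\gamma(\lambda\Lambda+\Phi_1)+\gamma^2\Phi_2+\gamma^3\Phi_3 .
\]
Let $\X_0$ be the product of the centered balls of radii $4\sqrt T$, $4$ and $4$.

\begin{lemma}[No other stationary points]\label{lem:landscape}
Let $\lambda\ge1/2$, and suppose $\dist(0,\partial\Phi^\lambda+\mathcal N_{\X_0})\le\gamma^4$ at $(u,v,v')\in\X_0$. Then $\Lambda(v)\le6$. If also $|\lambda-1|\le\gamma^2$, then $\|u-\frac32U_T\|\le1/8$.
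\end{lemma}
\begin{proof}
\textbf{The block $u$.} If $\|u\|=4\sqrt T$, the outward derivative of $\Phi_0$ is at least $1$, while the other terms contribute $O(\gamma)$. So $u$ is interior to its ball, and $\|\nabla\Phi_0(u)\|\le C\gamma$. Lemma~\ref{lem:base} gives $t$ with $\|u-\frac32U_t\|\le1/8$. Near $u$, the bump $\varphi_{\nu_t}$ equals $1$ and all others vanish.

\textbf{The block $v$.} The function $\Psi_\lambda:=\lambda\Lambda+\Phi_1(u,\cdot)$ is $1$-strongly convex. Its restriction to the ball has a subgradient of norm at most $C\gamma$ at $v$. So $v$ minimizes it on the ball up to $C\gamma^2$. Since $\Psi_\lambda(0)\le2$ and $\Phi_1\ge0$, we get $\Lambda(v)\le6$.

Now assume $|\lambda-1|\le\gamma^2$ and $t<T$. Put $v^\star:=\sqrt\mu\,x_t^\star$. By (E3), only the piece $\nu_t$ of $\Phi_1$ is active at $v^\star$, and the maximizer in $\Lambda_i$ is $(k-1)P_ix_t^\star$. Therefore
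\[
\sqrt\mu\,\nabla\Psi_1(v^\star)=(k-1)\sum_iP_ix_t^\star+\mu x_t^\star-e_{\nu_t}=0 .
\]
So $v^\star$ minimizes $\Psi_1$, and $\Lambda(v^\star)\le2$. It follows that $\Psi_1(v)\le\Psi_1(v^\star)+C\gamma^2$, and hence $\|v-v^\star\|\le C\gamma$. Thus $\varphi(v/8)=1$, and $\ell^{-1}Z_{\nu_t}v$ is within $C\gamma$ of the planted detector.

\textbf{The block $v'$.} Take the inner product of its stationarity condition with $v'-\ell^{-1}Z_{\nu_t}v$. The normal-cone term is nonnegative, so this vector has norm at most $C\gamma$. By (E2), the bump of the planted detector equals $1$ at $v'$, and the other detector bumps at $\nu_t$ vanish.

\textbf{Conclusion.} The condition in $u$ now reads $\|g-\gamma^3c_{t+1}\|\le\gamma^4$, with $g=\nabla\Phi_0(u)$. So $\|g_\perp\|\le\gamma^4$ and $\ip g{c_{t+1}}\ge\gamma^3-\gamma^4$. This contradicts Lemma~\ref{lem:base}. Hence $t=T$.
\end{proof}

\subsection{Proofs of the Theorems}
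\paragraph{Assigning terms to clients.}
Let $q\le n/2$. Player $i$ owns $\gamma\Lambda_i$. Dave owns $\frac38\dist^2(u,\mathcal D)+\gamma\Phi_1+\gamma^2\Phi_2$, and Carol owns the rest of $\Phi^1$. Carol and Dave each control $\lfloor n/4\rfloor$ clients, and each player controls $\lfloor n/(2q)\rfloor$. A client in a group of size $n'$ receives $n/n'$ times the group's term. Any other clients receive $0$.

The average is $\Phi^1$. The clients of Carol and Dave are $C_1$-weakly convex and $C(\sqrt T+\sqrt k)$-Lipschitz near $\X_0$, for an absolute $C_1$. The players' clients are convex and $Ck\sqrt q$-Lipschitz. The $q+2$ parties can simulate any client protocol at the same cost. Outside (E1)--(E4), we let it behave arbitrarily within its bit budget.

\subsubsection{Lower bound for weakly convex objectives}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the length unit $\mathsf a:=C_2\epsilon$, with $C_2\ge\max\{8,2C_1/\gamma^4\}$, and the value unit $\mathsf b:=\rho\mathsf a^2/C_1$. Rescale each function $f$ to $\mathsf bf(\cdot/\mathsf a)$. All clients become $\rho$-weakly convex, and slopes are multiplied by $\mathsf b/\mathsf a=O(\rho\epsilon)$. A gradient of norm $2\rho\epsilon$ corresponds to at most $\gamma^4$ in the original units.

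For a small $c_1$, and then a small $c_2$, set
\[
T:=\lfloor c_1D^2/\epsilon^2\rfloor,\qquad q:=\min\{\lfloor n/2\rfloor,\lfloor c_2\kappa^2\rfloor\},\qquad k:=\lfloor c_1\kappa/\sqrt q\rfloor .
\]
Since $\kappa\ge D/\epsilon$ is large, we have $T\ge1$, $q\ge2$, $k\ge k_0$ and $qkT\le\kappa^5$. Let $m$ be the largest multiple of $q$ with $3m+1\le d$. Unused coordinates are fixed to zero.

The set $\mathsf a\X_0$ has diameter at most $D/2$. The hypothesis $\epsilon\le\sS/(\rho D)$ gives $\kappa\le(L/(\rho\epsilon))^2$. Together with $\rho D\le L$, this makes the clients of Carol and Dave $L/2$-Lipschitz.

\textbf{Case $\sS>LD/16$.} Take $\X:=\mathsf a\X_0$, $F:=\mathsf b\Phi^1(\cdot/\mathsf a)$ and $g_i\equiv-LD$. Here $\kappa\le16L/(\rho\epsilon)$, so the players' clients are $L$-Lipschitz. If $w$ is $\epsilon$-stationary, then~\eqref{eq:kkt} shows that Lemma~\ref{lem:landscape} applies at $\widehat w/\mathsf a$ with $\lambda=1$.

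\textbf{Case $\sS\le LD/16$.} Add a coordinate $s\in[-D/4,D/4]$, and move the players' terms into the constraint:
\[
F:=\mathsf b\Phi^0(\cdot/\mathsf a)+\frac L2s,\qquad G:=\frac{16\sS}{LD}\Bigl(\mathsf b\gamma\Lambda(\cdot/\mathsf a)-\frac L2s\Bigr).
\]
Every client receives the terms in $s$. Each $g_i$ vanishes at the origin. Its slope is at most $L/2$ in $s$, and at most $Cc_1\sS\rho\epsilon\kappa/(LD)=Cc_1L$ in the other variables. The point with $s=D/8$ and all other coordinates zero has $G=-\sS$. So both assumptions hold.

Let $w$ be $\epsilon$-stationary, and put $\lambda:=16\sS\lambda^\star/(LD)$. Feasibility of $\widehat w$ gives $\widehat s\ge0$. So the $s$-component of~\eqref{eq:kkt} gives $\lambda\ge1-4\rho\epsilon/L\ge1/2$, and $G(\widehat w)=0$. The other components give the hypothesis of Lemma~\ref{lem:landscape}. Its first conclusion yields $L\widehat s/2\le6\mathsf b\gamma=O(\rho\epsilon^2)$, so $\widehat s<D/4$. The $s$-component now gives $|\lambda-1|\le4\rho\epsilon/L\le\gamma^2$, and the second conclusion applies.

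In both cases, the $u$-block of $w/\mathsf a$ is within $1/4$ of $\frac32U_T$. This identifies $\nu_T$, and hence the hidden path. By Lemma~\ref{lem:path}, the cost exceeds
\[
c_0qkTm\ge c\,d\,\frac{D^2}{\epsilon^2}\min\{\sqrt n\,\kappa,\kappa^2\}.\qedhere
\]
\end{proof}

\subsubsection{Lower bound for smooth objectives}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $k:=k_0$, so that $\mu$ lies between absolute constants. Fix a bounded smooth $\psi:\R\to\R$ with $\psi(t)=t$ on $[-2,2]$, $|\psi'|\le1$ and $|\psi''|\le1/(2\sqrt{k_0})$. Replace $\Phi_1$ by
\[
\tfrac12\|v\|^2-\mu^{-1/2}\sum_\nu\varphi_\nu(u)\,\psi(\ip{e_\nu}v).
\]
This function has a $C$-Lipschitz gradient and is $C$-Lipschitz in $u$. In the proof of Lemma~\ref{lem:landscape}, $\Psi_1$ is now $\frac12$-strongly convex, and its gradient still vanishes at $v^\star$. So again $\|v-v^\star\|\le C\gamma$. The other steps hold on the whole space, without normal cones. Hence, for a small absolute $\gamma$, the bound $\|\nabla\Phi^1\|\le\gamma^4$ implies $\|u-\frac32U_T\|\le1/8$.

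We have $\|\nabla\Lambda_i(v)-\nabla\Lambda_i(\bar v)\|\le C\|P_i(v-\bar v)\|$, and the players' clients carry a factor at most $4q$. By (E4), the mean-square smoothness constant is at most $C\sqrt q$. Also $\Phi^1(0)-\inf\Phi^1\le CT$.

Rescale with $\mathsf b/\mathsf a=\epsilon/\gamma^4$ and $C\sqrt q\,\mathsf b/\mathsf a^2=\bar L$. Then $\mathsf b=O(\sqrt q\,\epsilon^2/\bar L)$. Take $q:=\min\{\lfloor n/2\rfloor,\lfloor c_2\bar\kappa^2\rfloor\}$ and $T:=\lfloor c_1\bar\kappa/\sqrt q\rfloor\ge1$, with $m$ as before. The functions ignore unused coordinates, and the initial gap is at most $\Delta$. Lemma~\ref{lem:path} gives the lower bound $c_0qk_0Tm\ge cd\sqrt q\,\bar\kappa$.
\end{proof}

\subsubsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a public center $w$. Put $\bar\lambda:=2LD/\sS$ and $\beta:=\rho\epsilon^2/96$. For $\lambda\in[0,\bar\lambda]$, let
\[
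\phi_i:=f_i+\lambda g_i+\rho\|\cdot-w\|^2,\qquad\mathcal L_\lambda:=\frac1n\sum_i\phi_i .
\]
On $\X$, each $\phi_i$ is $\rho$-strongly convex and $L'$-Lipschitz, with $L':=5\rho\epsilon\kappa$.

\textbf{Minimizing $\mathcal L_\lambda$.}
If $n>\kappa^2$, use projected stochastic subgradient descent with one uniformly sampled client per step. Round the subgradients without bias, using $O(\log(2d))$ bits per coordinate. After $t$ steps, the weighted average has expected error $O(L'^2/(\rho t))$~\cite{lsb}. So $O(\kappa^2)$ vectors give expected error $\beta/8$.

If $n\le\kappa^2$, set $\tau:=\beta/(8L'^2)$ and smooth each client:
\[
\phi_i^\tau(x):=\min_{y\in\X}\Bigl\{\phi_i(y)+\frac{\|x-y\|^2}{2\tau}\Bigr\}.
\]
Then $\phi_i^\tau\le\phi_i$ on $\X$, and $\phi_i^\tau(x)\ge\phi_i(\Pi_\X x)-\beta/16$ everywhere. These functions are $1/\tau$-smooth and $\rho/2$-strongly convex, so their condition number is $O(\kappa^2)$.

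Apply Point-SAGA~\cite{defazio}. Each step uses one client's proximal point. From any state, it contracts a weighted squared Euclidean distance to the optimal state by a factor $1-\Omega(1/(n+\sqrt n\kappa))$ in expectation. By the triangle inequality in $L^2$, rounding the uploads to inverse-polynomial precision adds only inverse-polynomial error. So $\widetilde O(\sqrt n\kappa)$ vectors of $\widetilde O(d)$ bits give expected error $\beta/8$ after projection onto $\X$. We abandon a run if an upload exceeds a large polynomial bound, which by Markov's inequality has probability at most $1/4$.

In either case, a run has error at most $\beta/2$ with probability at least $1/2$. Repeat it logarithmically many times. Compare the candidates $y$ through the values $\phi_i(y)-\phi_i(w)$, which takes $\widetilde O(n)$ bits. This gives a $\beta$-minimizer $y_\lambda$, with failure probability small enough for a union bound over all calls below.

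\textbf{The constraint.}
Let $\mathcal L^\star:=\mathcal L_{\lambda^\star}(\widehat w(w))$. By duality, $\mathcal L^\star=\min_\X\mathcal L_{\lambda^\star}\ge\min_\X\mathcal L_\lambda$ for all $\lambda\ge0$. With $\widetilde O(n)$ bits, compute an estimate $\widehat G(y_\lambda)$ within $\beta/\bar\lambda$ of $G(y_\lambda)$. If $\widehat G(y_0)\le0$, set $\bar y:=y_0$. Otherwise, if $\widehat G(y_{\bar\lambda})>0$, set $\bar y:=y_{\bar\lambda}$.

In the remaining case, bisect to find $\lambda_-<\lambda_+\le\lambda_-+\beta/(LD)$ with $\widehat G(y_{\lambda_-})>0\ge\widehat G(y_{\lambda_+})$. Let $\bar y$ be the convex combination of these two points whose weights average the two estimates to zero. Each candidate satisfies
\[
\mathcal L_{\lambda^\star}(y_\lambda)\le\mathcal L^\star+\beta+(\lambda^\star-\lambda)G(y_\lambda).
\]
In all three cases this gives $\mathcal L_{\lambda^\star}(\bar y)\le\mathcal L^\star+3\beta$. By strong convexity, $\|\bar y-\widehat w(w)\|\le\epsilon/4$.

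\textbf{The outer loop.}
If $\|\bar y-w\|\le3\epsilon/4$, output $w$, which is $\epsilon$-stationary. Otherwise $\|w-\widehat w(w)\|\ge\epsilon/2$, and we move the center to $\bar y$. The optimal value of the proximal problem then drops by at least $\rho(\epsilon^2/4-\epsilon^2/16)$. This value always lies between the optimum of~\eqref{eq:problem} and that optimum plus $\rho D^2$. So there are $O(D^2/\epsilon^2)$ centers.
\end{proof}

\section{Related works}
\noindent\textbf{Communication lower bounds.}
Tsitsiklis and Luo~\cite{tl} proved an $\Omega(d\log(1/\epsilon))$ bound for two-party convex optimization. Later work treats linear systems, regression and linear programs~\cite{vww,ghadiri}. Acharya et al.~\cite{acmt} give information-theoretic bounds for convex problems when each fresh stochastic gradient passes through a limited channel. In our model a client keeps its entire function and may speak repeatedly. The closest nonconvex lower bounds~\cite{hcyy,tyurin}, and the nonsmooth convex bound of~\cite{safeef}, restrict the algorithm or the compressor. We know of no published bound of the strength of Theorem~\ref{thm:lower} or~\ref{thm:smooth} for arbitrary protocols.

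\medskip\noindent\textbf{Oracle complexity.}
The rates $\sqrt n/\epsilon$ for convex finite sums with proximal oracles~\cite{ws} and $\sqrt n/\epsilon^2$ for smooth nonconvex finite sums~\cite{spider} are known as query counts. Li and Pan~\cite{lipan} study the query complexity of weakly convex minimization. Theorem~\ref{thm:upper} combines known tools, namely inexact proximal points~\cite{boob} and the smoothing approach of~\cite{as,ws}. The lower bounds are the main contribution here.

\medskip\noindent\textbf{Sources of the techniques.}
Adding messages to control posterior variance, and following the martingale of posterior means, is due to Girish, Sinha, Tal and Wu~\cite{gstw}. The vectors $r_i$ are modeled on the extrinsic messages of approximate message passing~\cite{vamp}. Lemma~\ref{lem:path} draws on round elimination~\cite{mnsw}, information bounds for set disjointness~\cite{bjks}, and lifting with large index tables~\cite{gpw}. Long descent chains come from~\cite{cdhs}, and paths hidden between parties appear in the communication complexity of local search~\cite{bdn}.

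\end{document}
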